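# The $L_q$ Weiszfeld Algorithm on Manifolds with Curvature Bounded Below: A Sharp Convergence Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**—Measurements on a manifold are often averaged robustly by minimizing the sum of the $q$-th powers of their distances to a point, with $1\le q<2$. Aftab, Hartley and Trumpf proved that the $L_q$ Weiszfeld algorithm finds this mean, unless an iterate lands on a data point. They assume non-negative curvature, data in a ball of radius $\rho$ less than half the weak convexity radius, and a starting point that costs no more than the center. This paper shows that the curvature need only be at least $-(\rho_*/\rho)^2$, where $\rho_*=1.915\ldots$ solves $t\coth t=2$. The constant is optimal for every $q$ and every dimension $n\ge2$. In hyperbolic space, data in a ball of radius $\rho_*$ give convergence from every starting point, with the same exception and with collinear data excluded if $q=1$. Every larger ball contains data for which almost no starting point gives convergence. A closed-form correction of the step, using a lower curvature bound, removes the threshold. We also drop the ball. On a complete analytic manifold of non-negative curvature, the algorithm converges for all data and all starting points. For almost all sets of at least $n+1$ data points and almost all starting points, it converges linearly to a strict local minimum. The corrected algorithm does the same under any lower curvature bound.

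**Index Terms**—Weiszfeld algorithm, $L_q$ mean, sectional curvature, cut locus.

## 1 Introduction / Literature Review

This paper studies how much negative curvature the $L_q$ Weiszfeld algorithm tolerates, and how it behaves when the data are spread over the whole manifold. Given distinct points $\mathcal Y=\{y_1,\dots,y_k\}$ with masses $m_i>0$ summing to one, the cost is

$$C(x)=\frac1q\sum_{i=1}^k m_i\,d(x,y_i)^q,\qquad 1\le q<2. \tag{1}$$

A minimum of $C$ is an *$L_q$ mean*. Repeated points are handled by adding their masses. The algorithm lifts the data to the tangent space at the current estimate, averages them with weights $m_id(x,y_i)^{q-2}$, and maps the average back.

For $q=1$ in $\mathbb R^n$ the method is due to Weiszfeld [20]. Kuhn [14] analyzed its behavior at the data points, and Katz [13] found its local rates. See [6] for a survey and [15] for $1<q<2$.

Fletcher, Venkatasubramanian and Joshi [11] carried the method to manifolds. Their convergence proof needs non-negative curvature, although one of their applications is to positive-definite matrices, where this fails. The closest earlier result is that of Aftab, Hartley and Trumpf [4, Theorem 3.6], recalled in section 2. It treats all $1\le q<2$ and a larger ball, again in non-negative curvature.

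Other algorithms allow curvature of either sign. Yang [21] computes the median by a subgradient method with vanishing steps. Afsari, Tron and Vidal [3] study constant steps for $q\ge2$. Both assume that the data lie in a convex ball. In [3, Remark 2.12] it is asked whether convergence to a local mean can be guaranteed from almost every starting point of the manifold.

We prove three theorems.

1. Theorem 3.4 replaces non-negative curvature in [4] by a bound relating the curvature to the initial cost, and adds a rate. It also covers a corrected step, for which any lower curvature bound suffices.
2. Theorem 3.5 removes the ball, for analytic manifolds or for generic data. The limits are then critical points, and generically local minima under the hypotheses stated there.
3. Theorem 4.1 finds the exact data radius for convergence from every starting point in hyperbolic space. It also shows that the two constants in our curvature condition are optimal.

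Bounding the Hessian by its worst value on the ball, as in [3], would involve the diameter $2\rho$. We reach the sharp constant by showing that only a weighted average matters, and that the cost controls this average. Starting points far from the data need a different inequality, Lemma 5.4. The tools taken from earlier work are credited where they are used.

## 2 $L_q$ Optimization using the Weiszfeld Algorithm

Throughout, $\mathcal M$ is a complete connected Riemannian manifold of dimension $n\ge2$ whose sectional curvature is at least $-\kappa^2$, with $\kappa\ge0$. We call $\mathcal M$ *analytic* if the manifold and its metric are real-analytic. It is convenient to express the cost as a length,

$$\sigma(x)=\Big(\sum_i m_i\,d(x,y_i)^q\Big)^{1/q}.$$

### 2.1 Two settings

Following [4], a set is *weakly convex* if any two of its points are joined by exactly one geodesic in the set, and this geodesic is a shortest path within the set. The *weak convexity radius* $r_{\rm wcon}$ is the largest number such that every open ball of smaller radius is weakly convex and the distance from its center is convex on it.

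The iteration runs in a domain $N$ of one of two kinds.

* **Ball setting.** The data lie in $\bar B(o,\rho)$ with $\rho<r_{\rm wcon}/2$, and $N=B(o,R)$ with $2\rho<R<r_{\rm wcon}$. As in [4], distances are measured inside $N$. There are no conjugate points in $N$, and each $d(\cdot,y)^2$ is smooth on $N$ [4, Lemma 3.1].
* **Global setting.** The data are arbitrary and $N=\mathcal M$.

A *logarithm* of $y$ at $x$ is a vector $v$ such that $\exp_x(tv)$, $0\le t\le1$, is a shortest path in $N$ from $x$ to $y$. In the global setting there may be several, and any of them may be used at any iteration. In both settings a limit of logarithms, at points converging in $N$, is a logarithm.

### 2.2 The known convergence theorem

Theorem 3.6 of [4] concerns the ball setting with $\kappa=0$ and data not on one geodesic. It states that if $C(x^0)\le C(o)$, the iterates converge to the $L_q$ mean or land on a data point. Note that $C(x^0)\le C(o)$ implies $\sigma(x^0)\le\rho$.

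## 3 The $L_q$ Weiszfeld Algorithm under a Lower Curvature Bound

### 3.1 Algorithm

Let $\zeta(t)=t\coth t$, with $\zeta(0)=1$, and let $\rho_*=1.9150\ldots$ be the positive solution of $\zeta(t)=2$. For $x\notin\mathcal Y$ let $v_i$ be a logarithm of $y_i$ at $x$, and let $d_i=\|v_i\|$. For a parameter $\mu\ge0$ put

$$w_i=m_id_i^{\,q-2},\qquad g=\sum_i w_iv_i,\qquad S_\mu=\sum_i w_i\,\zeta(\mu d_i). \tag{2}$$

Where the distances are smooth, $g=-\nabla C$. The iterates are $x^{t+1}=W(x^t)$, where

$$W(x)=\exp_x(u),\quad u=g/S_\mu\quad(x\notin\mathcal Y),\qquad W(y_j)=y_j. \tag{3}$$

For $\mu=0$ this is exactly the algorithm of [4]. For $\mu>0$ we call it the *corrected* algorithm. Bini and Iannazzo [7] use a step of a similar form for the $L_2$ mean of positive-definite matrices.

The sequence *gets stuck* if some $x^t\in\mathcal Y$. It converges *linearly* to $x^*$ if $d(x^{t+1},x^*)\le\beta\,d(x^t,x^*)$ for some $\beta<1$ and all large $t$.

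We call a starting point $x^0$ **admissible** if

$$\kappa\,\sigma(x^0)\le\rho_*\qquad\text{or}\qquad \mu\ge\kappa/2. \tag{4}$$

In non-negative curvature we take $\kappa=0$, and every starting point is admissible.

### 3.2 Comparison of distances

**Lemma 3.1.** *The function $s\mapsto\zeta(\sqrt s)$ is strictly increasing and concave. The functions $(\zeta(t)-1)/t^2$ and $(\zeta(t)-1)/\sinh^2t$ are strictly decreasing for $t>0$. Moreover $\zeta(2t)<2\zeta(t)$ for $t\ge0$.*

*Proof:* The first two statements follow from the expansion $\zeta(t)=1+\sum_{j\ge1}2t^2/(t^2+\pi^2j^2)$ and the fact that $t/\sinh t$ decreases. The last follows from $\zeta(2t)=\zeta(t)+t\tanh t$. □

**Lemma 3.2.** *Let $v\ne0$ be a logarithm of $y$ at $x$, and suppose that $\exp_x(te)\in N$ for $0\le t\le1$. Then*

$$d(\exp_xe,y)^2\le\|v\|^2-2\langle v,e\rangle+\zeta(\kappa\|v\|)\,\|e\|^2,$$

*with strict inequality if $\kappa>0$ and $e\ne0$.*

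This inequality is due to Zhang and Sra [22]. We need its strict form and its validity in the ball setting, so a proof is given in appendix A.1.

### 3.3 Critical points and minima of the $L_q$ cost

A point $x\notin\mathcal Y$ is *critical* if $g=0$ for some choice of logarithms. Near a data point $y_j$, and at $y_j$ itself, write $\hat g_j=\sum_{i\ne j}w_iv_i$. Put $b_j=m_j$ if $q=1$, and $b_j=0$ if $q>1$. The point $y_j$ is *critical* if $\|\hat g_j(y_j)\|\le b_j$ for some choice of logarithms.

Where the squared distances are smooth, these conditions say that all one-sided directional derivatives of $C$ are non-negative.

**Lemma 3.3.** *In the ball setting, suppose that $q>1$ or that the data do not lie on one geodesic. The set $\{x\in N:\sigma(x)\le\rho\}$ is compact, and $C$ has exactly one critical point $x^*$ in $N$. This point lies in $\bar B(o,\rho)$ and is the unique minimum of $C$ on $N$. If $x^*\notin\mathcal Y$, the Hessian of $C$ at $x^*$ is positive definite.*

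The lemma is close to [4, Theorem 3.4], and is proved in appendix A.2. That theorem also states, on the basis of [2], that the minimum over all of $\mathcal M$ lies in $\bar B(o,\rho)$. This is a property of the cost alone, and our proofs do not use it.

### 3.4 Convergence theorems

**Theorem 3.4.** *Under the hypotheses of Lemma 3.3, let $x^0\in N$ be admissible, with $\sigma(x^0)\le\rho$. Then $(x^t)$ gets stuck or converges to $x^*$. In the latter case the convergence is linear, except possibly when $q=1$, $x^*=y_j$ and $\|\hat g_j(y_j)\|=m_j$.*

In particular, the original algorithm converges from every starting point allowed in [4] as soon as the curvature is at least $-(\rho_*/\rho)^2$. The convergence theorem of [4] is the case $\kappa=\mu=0$.

On a Hadamard manifold $r_{\rm wcon}=\infty$, so $\rho$ may be taken arbitrarily large, and $x^*$ is the minimum over $\mathcal M$. The only condition on the starting point is then (4). It limits an average distance, so individual outliers may be far away.

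In the next theorem $q$, $\mu$ and the masses are fixed. "Almost every" refers to Riemannian volume on $\mathcal M^k$ or $\mathcal M$.

**Theorem 3.5.** *In the global setting the following statements hold.*

1) *Let $\mathcal M$ be analytic. For every data set and every admissible $x^0$, we have $\sum_td(x^t,x^{t+1})<\infty$, so $(x^t)$ converges. Unless the sequence gets stuck, its limit is critical.*
2) *Let $k\ge3$, with $\mathcal M$ only smooth. For almost every data set and every admissible $x^0$, the sequence gets stuck or converges to a critical point.*
3) *Let $\mathcal M$ be analytic and $k\ge n+1$. For almost every data set and almost every admissible $x^0$, no iterate is a data point or a cut point of a data point, and $(x^t)$ converges linearly to a strict local minimum of $C$.*

The proofs are in section 5.

## 4 $L_q$ Optimization on Particular Manifolds

### 4.1 Hyperbolic space

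**Theorem 4.1.** *Let $\mathcal M=\mathbb H^n$ have curvature $-1$, with $n\ge2$ and $1\le q<2$.*

1) *Let $\mu=0$. Suppose that the data lie in a closed ball of radius $\rho_*$, and not on one geodesic if $q=1$. From every $x^0\in\mathbb H^n$, the sequence gets stuck or converges to the $L_q$ mean.*
2) *Let $\mu=0$ and $\rho>\rho_*$. There are $2n$ points of equal mass in $B(o,\rho)$, not on one geodesic, such that $(x^t)$ fails to converge for almost every $x^0\in\mathbb H^n$.*
3) *For every $\mu<1/2$ there are data as in 2), in a sufficiently large ball, with the same failure.*

In 2) the set $\{\sigma\le\rho\}$ contains a neighborhood of $o$, so it contains failing starting points. Hence neither $\rho_*$ nor $1/2$ in (4) can be improved.

### 4.2 Positive-definite matrices

With the metric $\operatorname{tr}(X^{-1}AX^{-1}B)$, the real positive-definite matrices of a given size, at least two, form a Hadamard manifold with curvature in $[-1/2,0]$. Theorem 3.4 applies to the original algorithm whenever $\sigma(x^0)\le\sqrt2\,\rho_*=2.708\ldots$. It applies to the corrected algorithm with $\mu=1/\sqrt8$ from any starting point.

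Both constants are optimal on this manifold. The matrices $\operatorname{diag}(A,I)$, with $A$ of size two and determinant one, form a totally geodesic plane of curvature $-1/2$. For data in this plane the update preserves it, and Theorem 4.1 applies after rescaling.

### 4.3 Rotations

The group $\mathrm{SO}(3)$ with the angle metric is analytic and positively curved. Consider the single rotation averaging algorithm of [4], run with logarithms of smallest angle. By Theorem 3.5 it converges for every set of rotations and every initial estimate, without a bounding ball of radius $\pi/2$. For almost every set of at least four rotations and almost every initial estimate, it never gets stuck and converges linearly to a strict local minimum.

## 5 Proofs of Convergence

### 5.1 Convergence in a ball: proof of Theorem 3.4

**Outline 1.**

1) An admissible step decreases the cost by a definite amount.
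2) Accumulation points are critical points or data points.
3) A data point that is approached without being reached is critical.
4) The rate follows from the local form of $W$.
5) Uniqueness of the critical point identifies the limit.

Steps 1) to 4) are valid in both settings. Let $x^0$ be admissible, and suppose that the sequence does not get stuck. The set $\mathcal D=\{x\in N:C(x)\le C(x^0)\}$ is compact, by Lemma 3.3 in the ball setting and by completeness in the global setting.

#### 5.1.1 Decrease of the cost

Since $s\mapsto s^{q/2}$ is concave, for $x\notin\mathcal Y$ and any $z\in N$ we have

$$C(z)\le C(x)+\tfrac12\sum_iw_i\big(d(z,y_i)^2-d_i^2\big). \tag{5}$$

If $\exp_x(te)\in N$ for $0\le t\le1$, Lemma 3.2 therefore gives

$$C(\exp_xe)\le C(x)-\langle g,e\rangle+\tfrac12S_\kappa\|e\|^2. \tag{6}$$

This is strict if $\kappa>0$ and $e\neq0$. The next lemma controls $S_\kappa$ by the cost.

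**Lemma 5.1.** *For $x\notin\mathcal Y$ we have $S_0\ge\sigma(x)^{q-2}$ and $S_\kappa\le\zeta(\kappa\sigma(x))\,S_0$.*

*Proof:* The function $s\mapsto s^{(q-2)/q}$ is convex. Jensen's inequality for the numbers $d_i^q$ with weights $m_i$ gives the first claim. Hence

$$\sum_i\frac{w_i}{S_0}\,d_i^2=\frac{\sigma^q}{S_0}\le\sigma^2.$$

Now apply Jensen's inequality, with weights $w_i/S_0$, to the concave non-decreasing function $s\mapsto\zeta(\kappa\sqrt s)$. □

Put $\theta=S_\kappa/S_\mu$. Since $S_\mu\ge S_0$,

$$\theta(x)\le\zeta(\kappa\sigma(x)),\qquad \theta(x)\le\max_i\frac{\zeta(\kappa d_i)}{\zeta(\mu d_i)}. \tag{7}$$

By (4) and Lemma 3.1, $\theta\le2$ on $\mathcal D\setminus\mathcal Y$.

Let $x\in\mathcal D\setminus\mathcal Y$ and $0\le\tau\le1$. As long as the geodesic has not left $N$, (6) gives

$$C(\exp_x\tau u)\le C(x)-\big(\tau-\tfrac12\theta\tau^2\big)\|g\|\|u\|\le C(x).$$

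The geodesic thus remains in the compact subset $\mathcal D$ of the open set $N$, so it cannot leave $N$ for $\tau\le1$. Hence $W(x)\in\mathcal D$. If $g\ne0$ then $C(W(x))<C(x)$, because either (6) is strict, or $\kappa=0$ and $\theta\le1$.

If the sequence is constant, then $x^0$ is critical and there is nothing more to prove. Otherwise $C(x^{t_0})<C(x^0)$ for some $t_0$. On $\{C\le C(x^{t_0})\}\setminus\mathcal Y$, the ratio $\theta$ is bounded by a constant less than $2$. This follows from the first bound in (7) if $\kappa\sigma(x^0)\le\rho_*$, and from the second bound and compactness if $\mu\ge\kappa/2$. So for some $c>0$,

$$C(x^t)-C(x^{t+1})\ge c\,\|g^t\|\,\|u^t\|\qquad(t\ge t_0). \tag{8}$$

#### 5.1.2 Accumulation points

By Lemma 5.1, $\|g^t\|\ge\sigma(x^0)^{q-2}\|u^t\|$. Thus (8) implies $u^t\to0$.

Suppose that a subsequence converges to $x\notin\mathcal Y$. Along it $S_\mu$ is bounded, so $g^t\to0$. Passing to a further subsequence on which the logarithms converge shows that $x$ is critical.

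If $\mathcal D$ contains only finitely many critical points, there are therefore finitely many accumulation points. Since $\mathcal D$ is compact and the steps tend to zero, the sequence then converges.

#### 5.1.3 Convergence to a point $y_j$

The following lemma adapts the arguments of [14] and [4]. It does not require admissibility.

**Lemma 5.2.** *As $r=d(x,y_j)\to0$ with $r>0$,*

$$d(W(x),y_j)=(1+o(1))\,\frac{r^{2-q}}{m_j}\,\big\|\hat g_j(x)+O(r)\big\|. \tag{9}$$

*If $x^t\to y_j$ without getting stuck, then $y_j$ is critical.*

*Proof:* We have $w_j=m_jr^{q-2}\to\infty$. Also $S_\mu-w_j=O(1)$, since $\zeta(\mu r)=1+O(r^2)$. Therefore

$$u-v_j=\frac{\hat g_j-(S_\mu-w_j)v_j}{S_\mu}=\frac{\hat g_j+O(r)}{S_\mu}.$$

Both $u$ and $v_j$ tend to zero. On balls of vanishing radius, $\exp_x$ changes distances by a factor $1+o(1)$, uniformly for $x$ near $y_j$. This proves (9).

If $x^t\to y_j$, then $d(x^{t+1},y_j)\le d(x^t,y_j)$ for infinitely many $t$. For these $t$, (9) gives

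$$\|\hat g_j(x^t)\|\le(1+o(1))\,m_jr^{q-1}+O(r).$$

The right side tends to $b_j$. Passing to a subsequence on which the logarithms converge proves the claim. □

#### 5.1.4 Rate of convergence

Suppose that $x^t\to x^*$ and that the squared distances to the data are smooth near $x^*$.

If $x^*\notin\mathcal Y$, let $H$ be the Hessian of $C$ there. Since $g(x^*)=0$,

$$DW(x^*)=I-H/S_\mu. \tag{10}$$

By (6), $H\le S_\kappa I$, and we have seen that $\theta(x^*)<2$. If $H$ is positive definite, the symmetric operator (10) has norm less than one, and convergence is linear.

If $x^*=y_j$ and $q>1$, then $\hat g_j(x)=O(r)$. By (9), $d(W(x),y_j)=O(r^{3-q})$, so convergence is superlinear.

If $x^*=y_j$ and $q=1$, the ratio of successive distances tends to $\|\hat g_j(y_j)\|/m_j\le1$. Convergence is linear when this ratio is less than one.

#### 5.1.5 Convergence to the $L_q$ minimum

In the ball setting $x^*$ is the only critical point, by Lemma 3.3. The sequence converges by section 5.1.2, and its limit is critical by sections 5.1.2 and 5.1.3. The limit is therefore $x^*$. Section 5.1.4 and Lemma 3.3 give the rate. This proves Theorem 3.4. □

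### 5.2 Arbitrary data: proof of Theorem 3.5

#### 5.2.1 Finite length

We use the Łojasiewicz method for descent sequences [1], which was applied to another Weiszfeld-type algorithm in [19]. The form we need is the following result of Bolte, Daniilidis, Lewis and Shiota [8].

> Let $f$ be Lipschitz near $x^*\in\mathbb R^n$ and definable in an o-minimal structure. There are a neighborhood $U$ of $x^*$, a number $\eta>0$ and a continuous increasing definable function $\psi$ on $[0,\eta)$, of class $C^1$ on $(0,\eta)$ and with $\psi(0)=0$, such that $\psi'(f(x)-f(x^*))\|\xi\|\ge1$ whenever $x\in U$, $0<f(x)-f(x^*)<\eta$, and $\xi$ is a Clarke subgradient of $f$ at $x$.

We may take $\psi$ concave. Indeed $\psi'$ is monotone near $0$, and if it is non-decreasing, $\psi$ can be replaced by a linear function.

Suppose that the sequence does not get stuck. Take an accumulation point $x^*$ and a closed ball $K$ around it in an analytic chart. For large $L$, the set

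$$\{(x,\|v\|^2):x\in K,\ \|v\|\le L,\ \exp_xv=y_i\}$$

is compact and subanalytic, and $d(x,y_i)^2$ is the least element of its fiber over $x$. Hence $C|_K$ is definable in the o-minimal structure $\mathbb R_{\rm an,exp}$ [10].

By (6), $-g$ is a Fréchet supergradient of the locally Lipschitz function $C$, for any choice of logarithms. It is therefore a Clarke subgradient. We rescale $\psi$ to account for the difference between the chart norm and the Riemannian norm.

Put $\delta_t=C(x^t)-C(x^*)$, which decreases to zero. If some $\delta_t=0$, the sequence is constant from then on. Otherwise, for large $t$ with $x^t\in U$, concavity and (8) give

$$\psi(\delta_t)-\psi(\delta_{t+1})\ge\psi'(\delta_t)(\delta_t-\delta_{t+1})\ge c\|u^t\|\ge c\,d(x^t,x^{t+1}).$$

Choose a large $T$ with $\bar B(x^T,\psi(\delta_T)/c)\subset U$. By induction and summation, all later iterates stay in this ball, and their total length is at most $\psi(\delta_T)/c$. The limit is critical by sections 5.1.2 and 5.1.3. This proves part 1).

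#### 5.2.2 Generic data

Let $k\ge3$. We claim that almost every data set has two properties.

* **(G1)** For $i\neq j$ we have $y_j\notin\operatorname{Cut}(y_i)$. Also $\|\hat g_j(y_j)\|\ne b_j$ for every $j$.
* **(G2)** Every critical point outside $\mathcal Y$ avoids all the sets $\operatorname{Cut}(y_i)$ and has a non-singular Hessian.

Cut loci are null sets. For (G1), fix $y_j$ and parametrize the other points by their logarithms at $y_j$. The function $\|\sum_{i\ne j}m_i\|v_i\|^{q-2}v_i\|^2$ is analytic on the connected set $(\mathbb R^n\setminus\{0\})^{k-1}$. It is not constant, since $k-1\ge2$. Its level sets are therefore null, and Fubini's theorem gives (G1).

For (G2) we apply Sard's theorem to balanced configurations, as Arnaudon and Miclo [5] did to prove generic uniqueness of the mean. Data lying on one geodesic depend smoothly on $2n+k-2<nk$ parameters. They form a null set, which we discard.

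Let $\mathcal Z$ be the set of $(x,v_1,\dots,v_k)$ such that the $v_i\in T_x\mathcal M$ are non-zero, are not all parallel, and satisfy

$$\sum_im_i\|v_i\|^{q-2}v_i=0.$$

The image of the derivative of the left side with respect to $v_i$ contains $v_i^\perp$. Two non-parallel vectors therefore make the equation a submersion, and $\mathcal Z$ is a manifold of dimension $nk$. Define $E:\mathcal Z\to\mathcal M^k$ by $E(x,v)=(\exp_xv_i)_i$.

Let $\mathcal Z_i\subset\mathcal Z$ be the closed set where $v_i$ belongs to the tangent cut locus of $x$. The scalings $(x,v)\mapsto(x,sv)$, $s>0$, preserve $\mathcal Z$, and each orbit meets $\mathcal Z_i$ at most once. By Fubini's theorem $\mathcal Z_i$ is null, and hence so is $E(\mathcal Z_i)$. Discard these images, together with the critical values of $E$.

For the remaining data, a critical point $x\notin\mathcal Y$ gives a point of $\mathcal Z$ outside every $\mathcal Z_i$. Thus $x$ avoids the cut loci. Near this point we may use $(x,y_1,\dots,y_k)$ as coordinates. In them $\mathcal Z$ is defined by $\nabla_xC=0$, and $E$ is the projection onto the data. A non-zero vector $\xi$ in the kernel of the Hessian would give a tangent vector $(\xi,0)$ to $\mathcal Z$ killed by $dE$. This is impossible at a regular value, which proves (G2).

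The critical points outside $\mathcal Y$ form a closed subset of $\mathcal M\setminus\mathcal Y$, and they are isolated by (G2). They cannot accumulate at $y_j$: at such points $\|\hat g_j\|=m_jr^{q-1}\to b_j$, contrary to (G1). So each compact set contains finitely many critical points. Part 2) now follows from sections 5.1.2 and 5.1.3.

#### 5.2.3 Avoiding null sets

We follow the scheme of [16], [18] for avoiding saddles. Those papers treat $C^2$ costs with small or generic step sizes. Here the cost is not smooth and the step is prescribed, so we obtain the required non-degeneracy by varying the data.

**Lemma 5.3.** *Let $\mathcal M$ be analytic and $k\ge n+1$. Almost every data set has the following property. For any null set $A\subset\mathcal M$, the sequence from almost every $x^0$ never meets $A$, $\mathcal Y$ or any $\operatorname{Cut}(y_i)$.*

*Proof:* Let $\mathcal U\subset\mathcal M^{k+1}$ consist of the $(x,y_1,\dots,y_k)$ with $y_i\notin\{x\}\cup\operatorname{Cut}(x)$ for all $i$. This set is open and has null complement. It is connected, since $\mathcal M$ is connected and the fibers over $x$ are products of punctured star-shaped domains of dimension $n\ge2$. Formula (3) is analytic on $\mathcal U$, and so is

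$$\Delta=\det\big((D_xW)^*D_xW\big).$$

We show that $\Delta$ is not identically zero. Choose $p\in\mathcal M$ and unit vectors $a_1,\dots,a_k$ that affinely span $T_p\mathcal M$. Put $y_i=\exp_p(\varepsilon a_i)$, and dilate normal coordinates at $p$ by $1/\varepsilon$. As $\varepsilon\to0$, the rescaled metric converges smoothly on compact sets to the Euclidean metric, and the parameter $\mu$ becomes $\varepsilon\mu$. So $D_xW(p)$ converges to the derivative at $0$ of the Euclidean update

$$x\mapsto\frac{\sum_im_i\|x-a_i\|^{q-2}a_i}{\sum_im_i\|x-a_i\|^{q-2}}.$$

With $\bar a=\sum_im_ia_i$, this derivative is $(2-q)\sum_im_i(a_i-\bar a)(a_i-\bar a)^\top$, which is positive definite.

The zero set of $\Delta$ is therefore null. By Fubini's theorem, for almost every data set the open set $G=\{x:(x,y)\in\mathcal U,\ \Delta\ne0\}$ has null complement. The map $W|_G$ is a local diffeomorphism, so preimages of null sets under it are null.

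Define $A_0=A\cup(\mathcal M\setminus G)$ and $A_{t+1}=(W|_G)^{-1}(A_t)$. All these sets are null, and a sequence starting outside their union never meets $A_0$. □

#### 5.2.4 Convergence to a local minimum

We use a consequence of the center-stable manifold theorem ([12, Theorem 5.1]; see [18, Theorem 5] for this form).

> Let a map be $C^1$ near a fixed point, and let its derivative there have an eigenvalue of modulus greater than one. Then the fixed point has a neighborhood such that the points whose forward orbits stay in that neighborhood form a null set.

The derivative is not required to be invertible.

Take data satisfying (G1), (G2) and Lemma 5.3. There are countably many critical points. If the Hessian at a critical point outside $\mathcal Y$ has a negative eigenvalue, then (10) has an eigenvalue greater than one. Let $A$ be the union of the corresponding null sets. A sequence converging to one of these points eventually lies in $A$.

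By Lemma 5.3 and part 2), the sequence from almost every admissible starting point avoids the data and their cut loci, and converges to one of the remaining critical points. There are two possibilities.

* The limit is outside $\mathcal Y$, and its Hessian is positive definite by (G2).
* The limit is some $y_j$. By (G1), $q=1$ and $\|\hat g_j(y_j)\|<m_j$, so $C$ grows at least linearly away from $y_j$.

In both cases the limit is a strict local minimum, and section 5.1.4 gives linear convergence. This proves Theorem 3.5. □

### 5.3 Hyperbolic space: proof of Theorem 4.1

#### 5.3.1 The update in the hyperboloid model

Write $[x,y]=x_0y_0-\sum_{l=1}^nx_ly_l$ and $\mathbb H^n=\{x:[x,x]=1,\ x_0>0\}$, so that $[x,y]=\cosh d(x,y)$. Put $\varphi(t)=\sinh t/t$, with $\varphi(0)=1$. Then $v_i=(y_i-[x,y_i]x)/\varphi(d_i)$.

Fix $x\notin\mathcal Y$, take $\mu=0$, and set $\lambda_i=w_i/S_0$. Define

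$$P=\sum_i\frac{\lambda_i}{\varphi(d_i)}\,y_i=A\,p,\qquad A>0,\quad p\in\mathbb H^n.$$

Let $s=d(x,p)$ and $Z=[P,x]=A\cosh s$. Since $u=P-[P,x]x$, the step points from $x$ towards $p$, and

$$\|u\|=A\sinh s=Z\tanh s. \tag{11}$$

The function $\cosh d\mapsto d^2$ is concave, with derivative $2/\varphi(d)$. This concavity was used for the $L_2$ mean in [17]. Combining it with (5) gives

$$C(z)\le C(x)+S_0[P,z-x]=C(x)+S_0A\big(\cosh d(z,p)-\cosh s\big). \tag{12}$$

So the cost strictly decreases if $0<\|u\|<2s$.

#### 5.3.2 A bound on the step

**Lemma 5.4.** *If the data lie in $\bar B(o,\rho)$, with $\rho>0$, and $s>0$, then $\|u\|<\zeta(\rho)\,s$.*

*Proof:* Choose coordinates with $o=(1,0,\dots,0)$ and $x=(\cosh\ell,\sinh\ell,0,\dots,0)$. The first two coordinates of $y_i$ satisfy $y_{i0}\le\cosh\rho$ and $|y_{i1}|\le y_{i0}\tanh\rho$. Hence

$$(y_{i0},y_{i1})=\alpha_i^+(\cosh\rho,\sinh\rho)+\alpha_i^-(\cosh\rho,-\sinh\rho),$$

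where $\alpha_i^\pm\ge0$ and $\beta_i=\alpha_i^++\alpha_i^-\in(0,1]$. It follows that

$$c_i:=\cosh d_i=\alpha_i^+\cosh(\ell-\rho)+\alpha_i^-\cosh(\ell+\rho).$$

Define $\Phi$ on $[1,\infty)$ by $\Phi(\cosh t)=\varphi(t)$. Its derivative at $\cosh t$ is $(\zeta(t)-1)/t^2$, so $\Phi$ is concave by Lemma 3.1. Also $\Phi(\cosh t)/\cosh t=1/\zeta(t)$ decreases for $t\ge0$. Therefore

$$\varphi(d_i)=\Phi(c_i)\ge\beta_i\Phi(c_i/\beta_i)\ge\alpha_i^+\varphi(\ell-\rho)+\alpha_i^-\varphi(\ell+\rho).$$

Multiply by $\lambda_i/\varphi(d_i)$ and sum. With $\alpha^\pm=\sum_i\lambda_i\alpha_i^\pm/\varphi(d_i)$, we get

$$1\ge\alpha^+\varphi(\ell-\rho)+\alpha^-\varphi(\ell+\rho). \tag{13}$$

Write $(P_0,P_1)=B(\cosh a,\sinh a)$. Solving for the coefficients gives $\alpha^\pm=B\sinh(\rho\pm a)/\sinh2\rho$. Put $s'=\ell-a$. Then $Z=B\cosh s'$. Since $B\ge A$, we also have $|s'|\le s$. Now (13) reads

$$\frac1Z\ge\frac{\sinh(\rho+a)\,\varphi(\ell-\rho)+\sinh(\rho-a)\,\varphi(\ell+\rho)}{\sinh2\rho\,\cosh s'}.$$

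By Lemma A.1, the numerator is at least $2\sinh^2\!\rho\;\varphi(s')/\rho$, with strict inequality if $s'\ne0$. Hence

$$Z\le\zeta(\rho)\,\zeta(s')\le\zeta(\rho)\,\zeta(s).$$

The first inequality is strict if $s'\ne0$, and the second is strict if $s'=0$. Substituting in (11) proves the lemma. □

#### 5.3.3 Convergence from every starting point

Take $\rho=\rho_*$. By Lemma 5.4 and (12), $C(W(x))<C(x)$ unless $x\in\mathcal Y$ or $g=0$. By Lemma 3.3, applied to arbitrarily large balls, these exceptions form the finite set $\mathcal Y\cup\{x^*\}$. All its points are fixed by $W$.

The map $W$ is continuous, at the data points by (9), and the iterates stay in a compact sublevel set. Every accumulation point $z$ therefore satisfies $C(W(z))=C(z)$, and so lies in this finite set. By continuity and compactness, $d(x^t,x^{t+1})\to0$. Thus the sequence converges. If it does not get stuck, Lemma 5.2 shows that the limit is $x^*$. This proves part 1).

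#### 5.3.4 Failure beyond the threshold

Choose $a>0$ with $\zeta(a)>2\zeta(\mu a)$. For part 2), any $a\in(\rho_*,\rho)$ will do. For part 3), any sufficiently large $a$ will do, and we take $\rho>a$.

Take linearly independent unit vectors $e_1,\dots,e_n$ at $o$, all close to $e_1$. Place equal masses at the $2n$ points $\exp_o(\pm ae_l)$. They do not lie on one geodesic, and $o$ is critical by symmetry.

Let $e\perp e_1$ be a unit vector, and let $\gamma_i$ be its angle with $v_i$. The Hessian at $o$ satisfies

$$H(e,e)=\sum_iw_i\big((q-1)\cos^2\gamma_i+\zeta(a)\sin^2\gamma_i\big),$$

whereas $S_\mu=\zeta(\mu a)\sum_iw_i$. If the $e_l$ are close enough to $e_1$, then $H(e,e)>2S_\mu$. So (10) has an eigenvalue less than $-1$.

By Lemma 3.3, $H$ is positive definite. The implicit function theorem shows that for all nearby data the unique critical point $x^*$ is close to $o$, and that $DW(x^*)$ still has an eigenvalue less than $-1$. Since $2n\ge n+1$, we can choose such data, inside $B(o,\rho)$, for which Lemma 5.3 holds.

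As in section 5.2.4, almost every sequence then avoids $\mathcal Y$ and does not converge to $x^*$. It cannot converge anywhere else. Indeed its limit would be critical, by continuity outside $\mathcal Y$ and by Lemma 5.2 in $\mathcal Y$. This proves Theorem 4.1. □

## 6 Remarks and Extensions

### 6.1 The $L_2$ mean

The proof of Theorem 3.5 also answers the question in [3, Remark 2.12] for generic data in the following case. Let $\mathcal M$ be analytic with non-negative curvature, let $q=2$ and $k\ge n+1$, and take $W(x)=\exp_x(\tau g)$ everywhere, with $0<\tau<2$ and $\tau\ne1$.

Inequality (6) gives (8) with $c=1-\tau/2$. The data points are no longer singular, so every accumulation point is critical and Lemma 5.2 is not needed. Section 5.2.2 is unchanged. The limiting derivative in Lemma 5.3 becomes the invertible map $(1-\tau)I$, and (10) becomes $I-\tau H$ with $H\le I$. Hence, for almost all data and almost all starting points, this gradient descent converges linearly to a strict local minimum.

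### 6.2 Scope of the results

For widely spread data the cost can have several local minima, and Theorem 3.5 does not say that the global one is found. Our rates are asymptotic and depend on the data. We do not know whether analyticity is needed in parts 1) and 3) of Theorem 3.5. Nor do we know whether part 1) of Theorem 4.1 extends to positive-definite matrices, where our result for the original algorithm requires a bound on the initial cost.

## 7 Conclusion

The convergence theorem of [4] does not need non-negative curvature. It holds for curvature at least $-\kappa^2$ whenever $\kappa\rho\le\rho_*$, and this constant cannot be increased. The step correction with $\mu=\kappa/2$ removes that restriction, and no smaller parameter does so in general. On analytic manifolds, admissible starting points give convergence without any bounding ball. With at least $n+1$ data points, the limit is then a strict local minimum for almost all data and almost all such starting points.

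## Appendix A

### A.1 Comparison of distances: proof of Lemma 3.2

Assume $e\ne0$, and let $\gamma$ be the unit-speed geodesic from $x$ in the direction $e$. In the plane of curvature $-\kappa^2$, form a hinge with side lengths $\|v\|$ and $t$, and with the same angle as $v$ and $e$. Let $\delta(t)$ be the distance between its ends. We claim that $d(\gamma(t),y)\le\delta(t)$.

In the global setting this is Toponogov's hinge theorem [9, Theorem 2.2]. For a non-positive curvature bound it requires only the side from $x$ to $y$ to be minimizing.

In the ball setting with $\kappa>0$, the function $f(t)=\cosh(\kappa\,d(\gamma(t),y))$ is smooth, and Hessian comparison gives $f''\le\kappa^2f$. The model function $\tilde f=\cosh\kappa\delta$ satisfies the corresponding equation, with the same initial value and derivative. Hence

$$f(t)-\tilde f(t)=\int_0^t\frac{\sinh\kappa(t-\tau)}{\kappa}\,(f''-\kappa^2f)(\tau)\,d\tau\le0.$$

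For $\kappa=0$, use $f=d^2/2$ and $f''\le1$ instead. This proves the claim.

If $\kappa=0$, the lemma is now the law of cosines. Otherwise rescale so that $\kappa=1$. Let $h$ be the distance, in the model plane, from the point corresponding to $y$ to the complete line corresponding to $\gamma$.

If $h=0$, then $(\delta^2/2)''=1<\zeta(\|v\|)$. If $h>0$, the angle between the line and the radial direction has sine $\sinh h/\sinh\delta$. Since $\delta\ge h$, Lemma 3.1 gives

$$(\delta^2/2)''=1+(\zeta(\delta)-1)\frac{\sinh^2h}{\sinh^2\delta}\le\zeta(h)\le\zeta(\|v\|).$$

The first inequality is strict except at one value of $t$. Integrating twice over $[0,\|e\|]$ proves the lemma. □

### A.2 The critical point in a ball: proof of Lemma 3.3

If $\sigma(x)\le\rho$, then $d(x,y_i)\le\rho$ for some $i$, so $x\in\bar B(o,2\rho)\subset N$. The set $\{\sigma\le\rho\}$ is therefore compact, and it contains $o$. Hence $C$ has a minimum on $N$, and any minimum is critical.

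The function $r=d(o,\cdot)$ is convex on $N$, so $\bar B=\bar B(o,\rho)$ is convex in $N$. If $r(x)>\rho$, then

$$\langle\nabla r,v_i\rangle\le r(y_i)-r(x)<0$$

for every $i$, and so $g\ne0$. Thus all critical points lie in $\bar B$.

A geodesic of length less than $r_{\rm wcon}$ is minimizing in $\mathcal M$. Indeed, it lies in a weakly convex ball about its initial point, and so does a minimizing geodesic with the same ends. For $x\in\bar B$ we have $d_i\le2\rho<r_{\rm wcon}$. Hence $d(\cdot,y_i)$ agrees near $\bar B$ with the distance in $\mathcal M$, and is convex on $\bar B$.

We next show that its Hessian at $x\in\bar B\setminus\{y_i\}$ is positive on $v_i^\perp$. Let $0\ne e\perp v_i$. Let $J$ be the Jacobi field along the geodesic from $y_i$ to $x$ with end values $0$ and $e$. Extend the geodesic backwards to a point $y'$ with $d_{\mathcal M}(y',x)<r_{\rm wcon}$, and extend $J$ by zero. The extended field has a corner, so it is not a Jacobi field. With $I$ the index form, the index lemma [9] gives

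$$\operatorname{Hess}d(\cdot,y_i)(e,e)=I(J,J)>\operatorname{Hess}d_{\mathcal M}(\cdot,y')(e,e)\ge0.$$

For $q>1$, each term of $C$ therefore has a positive-definite Hessian on $\bar B\setminus\mathcal Y$. For $q=1$ their sum does, since the $v_i$ are not all parallel. A geodesic segment meets $\mathcal Y$ only finitely often, so $C$ is strictly convex on $\bar B$.

A critical point has non-negative directional derivatives, and so minimizes $C$ on $\bar B$. By strict convexity there is only one. □

### A.3 An inequality for hyperbolic functions

**Lemma A.1.** *Let $\rho>0$, let $\ell$ and $a$ be real, and put $s=\ell-a$. Then*

$$\sinh(\rho+a)\,\varphi(\ell-\rho)+\sinh(\rho-a)\,\varphi(\ell+\rho)\ge\frac{2\sinh^2\rho}{\rho}\,\varphi(s),$$

*with strict inequality if $s\ne0$.*

*Proof:* Call the left side $F$, and let $f(t)=2\sinh(2\rho(1-t))$. The product formula for $\sinh\cdot\cosh$ and the identity $\int_0^1\sinh(\alpha+2\beta t)\,dt=\sinh(\alpha+\beta)\varphi(\beta)$ give

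$$F=\int_0^1f(t)\cosh(2\ell t-s)\,dt,\qquad\int_0^1f(t)\,dt=\frac{2\sinh^2\rho}{\rho}. \tag{14}$$

Dividing the first identity by $2\rho$ and letting $\rho\to0$ yields

$$T(\ell,s):=2\int_0^1(1-t)\cosh(2\ell t-s)\,dt=\varphi(\ell)\cosh a-\varphi'(\ell)\sinh a.$$

For fixed $\ell$, the function $h(a)=T(\ell,\ell-a)-\varphi(\ell-a)$ satisfies $h(0)=h'(0)=0$ and $h''-h=(\varphi-\varphi'')(\ell-a)$. The right side is positive, because

$$\varphi(t)-\varphi''(t)=\int_0^1(1-\tau^2)\cosh(\tau t)\,d\tau.$$

Hence $h(a)=\int_0^a\sinh(a-b)\,(\varphi-\varphi'')(\ell-b)\,db>0$ for $a\ne0$. In other words,

$$T(\ell,s)\ge\varphi(s),\quad\text{with equality only if }\ell=s. \tag{15}$$

Taylor's formula at $t=1$ gives

$$f(t)=4\rho(1-t)+\int_0^1f''(b)\max(b-t,0)\,db,$$

and $f''>0$ on $(0,1)$. Substituting in (14) and rescaling $t$ in the inner integral, we obtain

$$F-\frac{2\sinh^2\rho}{\rho}\varphi(s)=2\rho\big(T(\ell,s)-\varphi(s)\big)+\frac12\int_0^1b^2f''(b)\big(T(b\ell,s)-\varphi(s)\big)\,db.$$

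By (15) this is non-negative. If $s\ne0$, then $b\ell=s$ for at most one $b$, so the integral is positive. □
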